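# Exact Minimax Rates for Adversarially Robust Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression when an adversary overwrites $q$ of the $n$ samples. For the second-order Sobolev class, Moradi, Akbarinodehi and Maddah-Ali proved upper and lower bounds that differ by polynomial factors. We close these gaps. For the adversary covered by their analysis, the minimax squared errors are of order $n^{-4/5}+(q/n)^{8/5}$ in $L_2$ and $(\log n/n)^{3/4}+(q/n)^{6/5}$ in $L_\infty$.

More generally, we determine the minimax rate, with no logarithmic gap, for every Sobolev ball in $\mathcal W^{s,p}([0,1]^d)$ with $s>d/p$, every $L_r$ loss with $1<r\le\infty$, every $q$, and i.i.d. noise with $k>1$ moments. The result also covers an unbounded adversary who sees the noise and corrupts covariates. One estimator attains the rate for all $r$ and $q$, and it runs in $\mathcal O(n\log n)$ time. Finally, in the original setting, we show that the smoothing spline is optimal in $L_2$, while no linear estimator is optimal in $L_\infty$ for small $q$.

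## 1 Introduction

Learning systems often train on data from parties that cannot all be trusted. In nonparametric regression this is a particular concern. Each prediction rests on a few nearby samples, so an attacker with a small budget can control an entire neighborhood.

Moradi, Akbarinodehi and Maddah-Ali [1] studied this problem for a regression function with two square-integrable derivatives on an interval, i.i.d. noise of finite variance, and $q$ corrupted responses. They proved that the smoothing spline is consistent for $q=o(n)$ and that no estimator is consistent for $q=\Theta(n)$. Their bounds leave the optimal rate open for the squared $L_2$ error $R_2$ when $n^{2/5}\ll q\ll n$, and for the squared $L_\infty$ error $R_\infty$ whenever $q=o(n)$.

This paper makes three contributions.

- **An Efficient Estimator (Theorem 1).** We smooth the complex numbers $e^{\mathrm i\tilde y_i}$ and take the phase of the result. For i.i.d. noise, this recovers $f$ up to one additive constant, which we estimate separately. Heavy tails therefore affect only a scalar problem. We also cap each scale of the smoother, which limits the adversary's influence without knowledge of $q$.

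- **A Matching Minimax Lower Bound (Theorem 2).** Every term of the upper bound is necessary, in all dimensions and for all the smoothness classes, losses and moment orders considered.

- **The Status of the Smoothing Spline (Theorem 3).** We improve the adversarial term in the $R_2$ bound of [1] from $q^2/(n^2\lambda^{1/2})$ to $q^2/(n^2\lambda^{1/4})$, which gives the optimal rate. In contrast, no linear estimator can improve the term $n^{-3/5}$ in their $R_\infty$ bound.

Table 1 specializes the results to the function class of [1]. The *weak* adversary selects its targets before the noise is drawn and writes bounded values. This is the adversary to which the upper-bound proof in [1] applies (see Remark 1). The *strong* adversary has neither restriction.

| | $R_2$ | $R_\infty$ |
|---|---|---|
| Upper bound of [1] | $n^{-4/5}+\rho^{4/3}$ | $n^{-3/5}+\rho^{6/5}$ |
| Lower bound of [1] | $n^{-4/5}+\rho^{3}$ | $(\log n/n)^{3/4}+\rho^{2}$ |
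| **Exact rate, weak adversary** | $n^{-4/5}+\rho^{8/5}$ | $(\log n/n)^{3/4}+\rho^{6/5}$ |
| **Exact rate, strong adversary** | $n^{-4/5}+\rho^{8/5}+\rho^{2-2/k}$ | $(\log n/n)^{3/4}+\rho^{6/5}+\rho^{2-2/k}$ |

*Table 1: Rates on a second-order Sobolev ball, with $\rho=q/n$ and $k\ge2$ noise moments.*

Section 2 defines the model, Section 3 states the results, and Section 4 discusses related work. The appendices contain the full proofs.

**Notation.** We write $\rho=q/n$, $\Omega=[0,1]^d$, $\|\cdot\|_r=\|\cdot\|_{L_r(\Omega)}$ and $t_+=\max\{t,0\}$. The map $\mathrm{clip}_T$ is the projection onto $[-T,T]$. The partition of $\Omega$ into dyadic cubes of side $h_j=2^{-j}$ is $\mathcal D_j$. A cube $Q$ has volume $|Q|$ and parent $Q^+$, and $Q_j(x)$ is the cube of $\mathcal D_j$ containing $x$. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and "sufficiently large $n$" depend only on the parameters $d,s,p,r,k,L,\sigma,\kappa,M$ introduced below.

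## 2 Problem Formulation

Let $1\le p\le\infty$, and let $s$ be a real number with
$$\alpha:=s-d/p>0 .$$
The regression function belongs to $\mathcal F=\{f:\Omega\to\mathbb R:\ \|f\|_{\mathcal W^{s,p}}\le L\}$. For noninteger $s$, we use the Sobolev–Slobodeckij norm, which is the Hölder norm when $p=\infty$. The clean responses are
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n .$$
The $\varepsilon_i$ are i.i.d. with an unknown law $P_\varepsilon$ satisfying $\mathbb E\varepsilon_i=0$ and $\mathbb E|\varepsilon_i|^k\le\sigma^k$, where $k>1$. The setting of [1] is $d=1$ and $s=p=k=2$.

The design is fixed. We assume that, for some $\kappa\ge1$,
$$\frac{n|Q|}{\kappa}\le\#\{i:x_i\in Q\}\le\kappa n|Q|\quad\text{for all dyadic }Q\text{ with }n|Q|\ge\kappa\log n. \tag{1}$$
The quasi-uniform designs of [1] satisfy (1), since all their spacings are of order $1/n$.

The estimator receives pairs $(\tilde x_i,\tilde y_i)\in\Omega\times\mathbb R$ that equal $(x_i,y_i)$ outside a set $\mathcal A$ with $|\mathcal A|\le q$. The **strong adversary** chooses its strategy $\mathcal S$, consisting of $\mathcal A$ and the new pairs, after seeing the clean data. The **weak adversary** fixes $\mathcal A$ in advance, changes only responses, and writes values in $[-M,M]$. The corresponding risks are
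$$R_r(f,\hat f)=\mathbb E\Big[\sup_{\mathcal S}\|f-\hat f\|_r^2\Big],\qquad R^{\rm w}_r(f,\hat f)=\max_{|\mathcal A|\le q}\mathbb E\Big[\sup_{\tilde y_{\mathcal A}\in[-M,M]^{\mathcal A}}\|f-\hat f\|_r^2\Big].$$
Clearly $R_r^{\rm w}\le R_r$. We seek the minimax values
$$R_r^\star=\inf_{\hat f}\sup_{f\in\mathcal F,\,P_\varepsilon}R_r(f,\hat f),\qquad R_r^{{\rm w}\star}=\inf_{\hat f}\sup_{f\in\mathcal F,\,P_\varepsilon}R^{\rm w}_r(f,\hat f).$$

## 3 Main Results

Set $r^*=p(2s+d)/d$, and note that $r^*>2$. Define
$$\theta_r=\frac{\alpha+d/r}{\alpha+d},\qquad 
\psi_r=\begin{cases}n^{-s/(2s+d)},& r<r^*,\\[2pt] (\log n/n)^{(\alpha+d/r)/(2\alpha+d)},& r\ge r^*.\end{cases}$$
The quantity $\psi_r$ is the classical rate for uncorrupted Gaussian data [10]. Its two exponents agree at $r=r^*$.

Functions in $\mathcal F$ are uniformly bounded. After dividing the responses by a known constant, we may therefore assume that
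$$\|f\|_\infty+\sigma\le\tfrac12 . \tag{2}$$
We now define the estimator on a generic data set $(x_i,y_i)_{i\le n}$.

**Step 1: Local fits.** Let $j_0$ and $J$ be the smallest integers with $h_{j_0}\le n^{-1/(2s+d)}$ and $h_J\le n^{-1/(2\alpha+d)}$. Let $\mathcal P$ be the space of complex polynomials of total degree less than $s$, with the norms $\|P\|_Q^2=|Q|^{-1}\int_Q|P|^2$. Let $U_Q(x)$ be the vector of real orthonormal basis polynomials obtained by rescaling a fixed such basis on $\Omega$. For $Q\in\mathcal D_j$ with $j\le J$, put
$$G_Q=\frac1{n|Q|}\sum_{x_i\in Q}U_Q(x_i)U_Q(x_i)^\top,\qquad b_Q=\frac1{n|Q|}\sum_{x_i\in Q}U_Q(x_i)\,e^{\mathrm iy_i}.$$
Set $P_Q=U_Q^\top G_Q^{-1}b_Q$ if $G_Q\succeq I/(4\kappa)$, and $P_Q=0$ otherwise. The *details* are $D_\Omega=P_\Omega$ and $D_Q=P_Q-P_{Q^+}$.

**Step 2: Threshold and cap.** For a constant $K$, let
$$\nu_j=K(nh_j^d)^{-1/2},\qquad t_j=\nu_j\min\{(j-j_0)_+,\,2\sqrt{\log n}\}.$$
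For $Q\in\mathcal D_j$, define $T_Q(0)=0$ and
$$T_Q(D)=\min\big\{(\|D\|_Q-t_j)_+,\ Kh_j^\alpha\big\}\frac{D}{\|D\|_Q},\qquad \hat u=\sum_{j=0}^J\sum_{Q\in\mathcal D_j}T_Q(D_Q)\mathbf 1_Q .$$

**Step 3: Take the phase.** Let $\Pi$ be the projection onto the disc $\{z\in\mathbb C:|z-1|\le\frac12\}$, and put $\hat g=\operatorname{Arg}(\Pi\hat u)$.

**Step 4: Recenter.** Let $\ell=\lceil k^{-1}\log_2n\rceil$, $\chi_0=\mathrm{clip}_1$, and $\chi_m=\mathrm{clip}_{2^m}-\mathrm{clip}_{2^{m-1}}$ for $m\ge1$. The *phase estimator* is
$$\hat f_{\rm PH}=\hat g-\frac1n\sum_{i=1}^n\hat g(x_i)+\hat\mu,\qquad \hat\mu=\sum_{m=0}^{\ell}\mathrm{clip}_{2^{m(1-k)}}\Big(\frac1n\sum_{i=1}^n\chi_m(y_i)\Big).$$

We write $\hat f^{\,a}_{\rm PH}$ for its output on the corrupted data. The construction uses none of $q$, $r$ and $M$. It has $\mathcal O(\log n)$ levels, each costing $\mathcal O(n)$ operations.

**Theorem 1 (Upper Bound).** *Fix a sufficiently large $K=K(d,s,p,L,\sigma,\kappa)$. For every $1<r\le\infty$, all sufficiently large $n$ and all $0\le q\le n$, uniformly over $f\in\mathcal F$ and $P_\varepsilon$,*
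$$R_r(f,\hat f^{\,a}_{\rm PH})\lesssim\psi_r^2+\Big(\frac qn\Big)^{2\theta_r}+\Big(\frac{q+1}n\Big)^{2-2/k}, \tag{3}$$
$$R^{\rm w}_r(f,\hat f^{\,a}_{\rm PH})\lesssim\psi_r^2+\Big(\frac qn\Big)^{2\theta_r}+\Big(\frac1n\Big)^{2-2/k}. \tag{4}$$

The proof is in Appendix A, and we outline it here. As in [1], we separate the error on clean data from the deviation caused by the adversary. On clean data,
$$\mathbb E\,e^{\mathrm iy_i}=(\mathbb E\,e^{\mathrm i\varepsilon_1})\,e^{\mathrm if(x_i)} .$$
Steps 1 and 2 thus solve a regression problem with bounded noise and a target as smooth as $f$. This gives the term $\psi_r$.

At level $j$, the adversary changes the fit by $\mathcal O(\rho)$ in $L_1$. Because of the cap, the change in $L_\infty$ is $\mathcal O(\min\{\rho h_j^{-d},h_j^\alpha\})$. Interpolating and summing over $j$ gives $\rho^{\theta_r}$. The last term in each bound comes from $\hat\mu$ alone.

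Theorem 1 also holds for i.i.d. covariates that are independent of the noise and have a density bounded above and away from zero. Indeed, Chernoff's bound gives (1), for suitable $\kappa$, with probability at least $1-n^{-2}$, and the estimator is always bounded by a constant.

**Theorem 2 (Lower Bound).** *For every $1<r\le\infty$, all sufficiently large $n$, every design satisfying (1) and all $0\le q\le n$,*
$$R_r^\star\gtrsim\psi_r^2+\Big(\frac qn\Big)^{2\theta_r}+\Big(\frac{q+1}n\Big)^{2-2/k},\qquad R_r^{{\rm w}\star}\gtrsim\psi_r^2+\Big(\frac qn\Big)^{2\theta_r}+\Big(\frac1n\Big)^{2-2/k}.$$
*Hence (3) and (4) are the minimax rates.*

The proof is in Appendix B. The construction in [1] hides a perturbation supported on $q$ design points. A wider bump can also be hidden, because the noise masks most of it. For a bump of width $h$ and height $h^\alpha$, the adversary needs to change only a fraction $\mathcal O(h^\alpha)$ of the responses under it. This allows $h\asymp\rho^{1/(\alpha+d)}$. For the last term, the adversary erases rare large noise values, which hides a constant shift of $f$.

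**Corollary 1 (Second-Order Sobolev Class).** *For $d=1$, $s=p=2$ and $k\ge2$, the minimax rates are those in Table 1. The strong and weak rates agree for all $q$ if and only if $k\ge5$ for $R_2$, and $k\ge5/2$ for $R_\infty$.*

With $q=\Theta(n^\beta)$, the weak adversary starts to affect the rate at $\beta=1/2$ for $R_2$ and at $\beta=3/8$ for $R_\infty$. For the strong adversary and $k=2$, these thresholds drop to $1/5$ and $1/4$.

**Corollary 2 (Lipschitz Class).** *For $s=1$, $p=\infty$ and $k\ge2+2/d$,*
$$R_2^\star\asymp n^{-\frac2{d+2}}+\rho^{\frac{d+2}{d+1}},\qquad R_\infty^\star\asymp\Big(\frac{\log n}{n}\Big)^{\frac2{d+2}}+\rho^{\frac2{d+1}} .$$

Both corollaries follow by substitution in Theorems 1 and 2. We next return to the smoothing spline $\hat f^{\,a}_{\rm SS}$, which minimizes $\frac1n\sum_i(g(x_i)-\tilde y_i)^2+\lambda\|g''\|_2^2$ over $g\in\mathcal W^{2,2}$.

**Theorem 3 (Smoothing Splines and Linear Estimators).** *Let $d=1$ and $s=p=k=2$, let the design be quasi-uniform, and let $n$ be sufficiently large.*

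*(i) There is a constant $\lambda_0>0$ such that, for $n^{-2}\le\lambda\le\lambda_0$ and $\|f\|_\infty\le M$,*
$$R_2^{\rm w}(f,\hat f^{\,a}_{\rm SS})\lesssim\lambda\|f''\|_2^2+\frac{\sigma^2}{n\lambda^{1/4}}+\frac{q^2(M^2+\sigma^2)}{n^2\lambda^{1/4}} .$$
*Here the constant depends only on the quasi-uniformity constant. Taking $\lambda\asymp n^{-4/5}+\rho^{8/5}$ attains the minimax rate.*

*(ii) Even for $q=0$, every linear estimator $\hat f=\sum_iy_iw_i(\cdot)$ satisfies $\sup_{f\in\mathcal F,P_\varepsilon}R_\infty(f,\hat f)\gtrsim n^{-3/5}$.*

The proof is in Appendix C.

**Remark 1 (The two adversaries).** The risk in [1] is written with the supremum over $\mathcal A$ inside the expectation. However, the proof there bounds the expectation of $\sum_{i\in\mathcal A}\varepsilon_i^2$ by $q\sigma^2$, which can fail when $\mathcal A$ depends on the noise. The distinction matters. For $k=2$, Appendix B.3 forces $R_2\gtrsim\rho$ with an attack that writes only zeros. So the bound $n^{-4/5}+\rho^{4/3}$ cannot hold uniformly over noise laws when $\mathcal A$ is chosen after seeing the noise. Theorems 1 and 2 give the exact rate under either reading.

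**Remark 2 (The role of a common noise law).** Take $d=1$ and $s=p=k=2$, but let the noise variables be merely independent. Appendix B.4 shows that then $R_\infty^\star\gtrsim\rho^{3/4}$. For $0<\beta<1$, this is polynomially worse than the i.i.d. rate $(\log n/n)^{3/4}+\rho$. An optimal estimator for the i.i.d. model must therefore exploit the common noise law.

## 4 Related Work

Apart from [1], the closest work is that of Zhao and Wan [2]. For Lipschitz functions and independent sub-exponential noise, they obtain the rates of Corollary 2 up to logarithmic factors. Their estimator is a kernel Huber fit followed by a projection onto the Lipschitz class, and our cap plays a role similar to that projection. For i.i.d. noise, Corollary 2 removes the extra logarithms and requires only $2+2/d$ moments.

Li and Neykov [3] recently characterized the squared $L_2$ risk over star-shaped classes under strong contamination. They assume a random design, a known corruption level and a bounded conditional variance. Their rate is the clean rate plus $\rho$, so the strong-adversary rate at $r=k=2$ is already known in their model. Their faster rate requires differences of regression functions to be sub-Gaussian relative to their $L_2$ norms, a condition that narrow bumps in a Sobolev ball violate. Their theorems do not give the other losses, the other moment orders, or the exponent $\theta_r$.

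For density estimation under Huber contamination, Uppal, Singh and Póczos [4] found the exponent $\theta_r$, following pointwise results of Liu and Gao [5]. Their $L_r$ bounds match up to logarithms for $r\ge p$ and leave a gap for $1<r<p$. In regression, Du et al. [6] study randomly placed outliers, and Chinot [7] analyzes Huber-loss kernel methods with corrupted labels. Heavy-tailed noise is treated by median-of-means in [8] and by wavelet median regression in [9].

Several of our ingredients have earlier sources. Empirical characteristic functions have been used for robust mean estimation [12]. Smoothing sines and cosines and then taking the angle is standard for circular responses [13]. In robust linear regression, asymmetric i.i.d. noise is known to bias only the intercept [14], and $\rho^{1-1/k}$ is the familiar cost of robust mean estimation (see [15]). Our level-dependent thresholds adapt those of Delyon and Juditsky [11]. The stopping argument in Lemma 2 follows the adaptive partitions of [10, 16]. The mixture construction in Appendix B.2 is an instance of the device in [17], which is also used in [1, 2].

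## 5 Conclusion

For Sobolev regression with i.i.d. noise and adversarial corruption, the minimax risk is the sum of three terms. They are the clean Gaussian rate, the size of a bump that the adversary can hide, and the cost of robustly estimating one mean. The phase estimator attains this sum without knowing $q$. It does require the smoothness, moment and design parameters, and we have neither optimized its constants nor evaluated it numerically. Adaptation to these parameters is not addressed here.

## A Proof of Theorem 1

We use two standard facts, valid for $s>d/p$. First, $\mathcal W^{s,p}(\Omega)$ embeds in $C(\Omega)$ and is an algebra [20, 21]:
$$\|vw\|_{\mathcal W^{s,p}}\lesssim\|v\|_{\mathcal W^{s,p}}\|w\|_{\mathcal W^{s,p}} .$$
Second, the Bramble–Hilbert lemma [22], together with this embedding and rescaling, gives
$$\inf_{P\in\mathcal P}\sup_Q|v-P|\lesssim h_j^\alpha\,|v|_{\mathcal W^{s,p}(Q)},\qquad Q\in\mathcal D_j . \tag{5}$$
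The seminorm in (5) increases with $Q$. For $p<\infty$, its $p$-th power is superadditive over disjoint cubes.

Since $\mathcal P$ is finite-dimensional, $\sup_Q|P|\asymp\|P\|_Q\asymp|Q|^{-1}\int_Q|P|$ for $P\in\mathcal P$, and $|U_Q|\lesssim1$ on $Q$. Also, $\|P\|_Q\le2^{d/2}\|P\|_{Q^+}$. Finally, for fixed $\gamma_1,\gamma_2>0$, summing two geometric series gives
$$\sum_{j\in\mathbb Z}\min\{2^{-j\gamma_1},\,t\,2^{j\gamma_2}\}\lesssim t^{\gamma_1/(\gamma_1+\gamma_2)},\qquad t\ge0. \tag{6}$$

Quantities with a superscript $a$ are computed from corrupted data. All others are computed from clean data.

**Lemma 1.** *There is a constant $C_1\ge\kappa$ such that $G_Q\succeq I/(2\kappa)$ for every dyadic cube with $n|Q|\ge C_1\log n$.*

*Proof.* Let $Q$ have side $h$, and let $P\in\mathcal P$ satisfy $\|P\|_Q=1$. The gradient of $|P|^2$ is $\mathcal O(1/h)$ on $Q$. We can therefore split $Q$ into a constant number of equal dyadic cubes $Q'$, independently of $P$, on each of which $|P|^2$ oscillates by at most $\frac12$. For large $C_1$, (1) applies to every $Q'$. Hence
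$$\frac1{n|Q|}\sum_{x_i\in Q}|P(x_i)|^2\ge\frac1{\kappa|Q|}\sum_{Q'}|Q'|\inf_{Q'}|P|^2\ge\frac1{2\kappa}.\qquad\blacksquare$$

Since $nh_J^d\asymp n^{2\alpha/(2\alpha+d)}$, both (1) and Lemma 1 apply at all levels $j\le J$ for large $n$. Moreover, these levels contain $\mathcal O(n)$ cubes in total, and $\nu_j\lesssim1$ on them.

### A.1 Error on clean data

Let $\varphi=\mathbb Ee^{\mathrm i\varepsilon_1}$ and $u=\varphi e^{\mathrm if}$, so that $\mathbb Ee^{\mathrm iy_i}=u(x_i)$. The algebra property and the exponential series give $\|u\|_{\mathcal W^{s,p}}\lesssim1$. By (2),
$$|u(x)-1|\le\mathbb E|f(x)+\varepsilon_1|\le\tfrac12,\qquad|\varphi-1|\le\tfrac12 .$$
In particular, $|f+\operatorname{Arg}\varphi|<\pi$, and so
$$g:=\operatorname{Arg}(\Pi u)=f+\operatorname{Arg}\varphi . \tag{7}$$
The map $\operatorname{Arg}\circ\,\Pi$ is bounded by $1$. It is also $2$-Lipschitz, because $\Pi$ is nonexpansive and the gradient of $\operatorname{Arg}$ has norm $1/|z|\le2$ on the disc.

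**Lemma 2.** *We have $\ \mathbb E\|\hat u-u\|_r^2+\mathbb E\big(\frac1n\sum_i|\hat u-u|(x_i)\big)^2\lesssim\psi_r^2$.*

*Proof.* We may assume $r\ge2$, because $\psi_r=\psi_2$ for $r<2$. Note that $\psi_2\asymp h_{j_0}^s\asymp\nu_{j_0}$ and $\psi_2\lesssim\psi_r$.

*Approximation.* Put $w(Q)=|u|_{\mathcal W^{s,p}(Q)}$ and $a_j(x)=h_j^\alpha w(Q_j(x))$. Then
$$\|a_j\|_\infty\lesssim h_j^\alpha,\qquad\|a_j\|_p\lesssim h_j^s .$$
Hölder's inequality and the choice of $J$ give $\|a_J\|_r\lesssim h_J^{\min\{s,\,\alpha+d/r\}}\lesssim\psi_r$.

Define $P_Q^0$ and $D_Q^0$ as in Step 1, with $u(x_i)$ in place of $e^{\mathrm iy_i}$. The least-squares fit on $Q$ reproduces $\mathcal P$. By (1) and Lemma 1, it is also bounded in the supremum norm. Thus (5) gives $\sup_Q|P_Q^0-u|\lesssim h_j^\alpha w(Q)$. Consequently,
$$\|D^0_{Q}\|_Q\lesssim a_{j-1}(x)\qquad\text{for }x\in Q\in\mathcal D_j,\ j\ge1 .$$
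We also have $\|D_\Omega^0\|_\Omega\lesssim1$. For large $K$, therefore, $\|D_Q^0\|_Q\le Kh_j^\alpha$ at every level.

*Noise.* Let $N_Q=D_Q-D_Q^0$. Each real coordinate of $P_Q-P_Q^0$ is a sum of at most $\kappa n|Q|$ independent centered variables of size $\mathcal O(1/(n|Q|))$. Apply Hoeffding's inequality to $Q$ and to its parent, if it has one. For large $K$, this gives
$$\mathbb P(\|N_Q\|_Q>\tau\nu_j)\lesssim e^{-\tau^2},\qquad\tau\ge0 .$$
Integrating the tail yields, for each fixed finite $\gamma\ge1$,
$$\mathbb E(\|N_Q\|_Q-\tau\nu_j)_+^\gamma\lesssim\nu_j^\gamma e^{-\tau^2}. \tag{8}$$
Define
$$Z=\sum_{j\le J}\sum_{Q\in\mathcal D_j}\big(\|N_Q\|_Q-2\nu_j\sqrt{\log n}\big)_+ .$$
By (8) and Minkowski's inequality, $(\mathbb EZ^2)^{1/2}\lesssim n\cdot n^{-2}=n^{-1}$.

*Error of one detail.* The map $T_Q$ is the soft threshold $S(D)=(1-t_j/\|D\|_Q)_+D$ followed by projection onto the ball of radius $Kh_j^\alpha$. Both maps are nonexpansive, and the ball contains $D_Q^0$.

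Write $N_Q=N'+N''$ with $\|N'\|_Q\le t_j$ and $\|N''\|_Q=(\|N_Q\|_Q-t_j)_+$. The polynomial $S(D_Q^0+N')$ lies within $2t_j$ of $D_Q^0$, and its norm is at most $\|D_Q^0\|_Q$. Hence
$$\|T_Q(D_Q)-D_Q^0\|_Q\le2\min\{\|D_Q^0\|_Q,t_j\}+(\|N_Q\|_Q-t_j)_+ . \tag{9}$$
The polynomials $D^0_{Q_j(x)}$ telescope to $P^0_{Q_J(x)}$. We therefore have, pointwise,
$$|\hat u-u|\lesssim a_J+B+V, \tag{10}$$
where
$$B=\sum_{j=j_0+1}^J\min\{a_{j-1},t_j\},\qquad V=\sum_{j\le J}\sum_{Q\in\mathcal D_j}(\|N_Q\|_Q-t_j)_+\mathbf 1_Q .$$

*The term $V$ for $r<\infty$.* Levels with $t_j=2\nu_j\sqrt{\log n}$ contribute at most $Z$. For the other levels, use (8) with $\gamma=r$. This gives
$$(\mathbb E\|V\|_r^2)^{1/2}\lesssim n^{-1}+\sum_{j\ge0}\nu_je^{-(j-j_0)_+^2/r}\lesssim\nu_{j_0}\lesssim\psi_r .$$

*The term $B$ for $r<r^*$.* If $r\le p$, then $\|B\|_r\lesssim\sum_{j\ge j_0}h_j^s\lesssim\psi_r$. If $p<r<r^*$, use $\min\{a,t\}\le a^{p/r}t^{1-p/r}$. For $j=j_0+m$, we have $\|a_{j-1}\|_p\lesssim2^{-ms}\psi_r$ and $t_j\lesssim m2^{md/2}\psi_r$. Therefore
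$$\|B\|_r\lesssim\psi_r\sum_{m\ge1}m\,2^{-md(r^*-r)/(2r)}\lesssim\psi_r .$$

*The term $B$ for $r^*\le r<\infty$.* Here $p<\infty$. Let $\delta=\sqrt{\log n/n}$. Then
$$B\lesssim H:=\sum_{j\ge0}\min\{a_j,\delta h_j^{-d/2}\},$$
and (6) gives $\|H\|_\infty\lesssim\psi_\infty$.

Call $Q\in\mathcal D_j$ *heavy* if $h_j^\alpha w(Q)>\delta h_j^{-d/2}$. Since $p(\alpha/d+1/2)=r^*/2-1$, this is equivalent to
$$|Q|^{1-r^*/2}<\delta^{-p}w(Q)^p .$$
There are finitely many heavy cubes, and the ancestors of a heavy cube are heavy.

Fix $x$, and let $j$ be the first level at which $Q_j(x)$ is not heavy. Since $a_{j+m}(x)\le2^{-m\alpha}a_j(x)$ for $m\ge0$, we obtain $H(x)\lesssim\delta h_j^{-d/2}$. Either $j=0$ or $Q_{j-1}(x)$ is heavy, so
$$\int_\Omega H^{r^*}\lesssim\delta^{r^*}\Big(1+\sum_{Q\text{ heavy}}|Q|^{1-r^*/2}\Big).$$
Because $r^*>2$, the summands decrease geometrically along each chain of ancestors. The sum is thus at most a constant times the sum over the heavy cubes that are minimal under inclusion. These cubes are disjoint, so the latter sum is at most $\delta^{-p}w(\Omega)^p\lesssim\delta^{-p}$. It follows that $\|H\|_{r^*}\lesssim\delta^{1-p/r^*}=\psi_{r^*}$. By interpolation,
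$$\|B\|_r\lesssim\psi_{r^*}^{r^*/r}\psi_\infty^{1-r^*/r}=\psi_r .$$

*The case $r=\infty$.* By the cap and (9), the error of one detail is at most
$$\min\{2Kh_j^\alpha,\ 6\nu_j\sqrt{\log n}\}+\big(\|N_Q\|_Q-2\nu_j\sqrt{\log n}\big)_+ .$$
Summing over levels with (6) gives $\|\hat u-u\|_\infty\lesssim\|a_J\|_\infty+\psi_\infty+Z$, as required.

*The empirical average.* The right side of (10) is constant on each cube of $\mathcal D_J$. By (1), its average over the design is at most $\kappa\|a_J+B+V\|_2$. The bounds above with $r=2$ complete the proof. $\blacksquare$

**Lemma 3.** *Let $\mu=\frac1n\sum_if(x_i)$. Then $(\mathbb E|\hat\mu-\mu|^2)^{1/2}\lesssim n^{-(1-1/k)}+n^{-1/2}\log n$.*

*Proof.* By (2), $\mathbb E|y_i|^k\le2^{-k}$. For $m\ge1$, we have $|\chi_m(y)|\le2^{m}\mathbf 1\{|y|>2^{m-1}\}$ and $\mathbb P(|y_i|>2^{m-1})\le2^{-km}$. Thus $\bar\chi_m=\frac1n\sum_i\chi_m(y_i)$ satisfies
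$$|\mathbb E\bar\chi_m|\le2^{m(1-k)},\qquad\operatorname{Var}(\bar\chi_m)\le2^{m(2-k)}/n .$$
Both bounds also hold for $m=0$. By the first bound, clipping $\bar\chi_m$ does not increase its distance from $\mathbb E\bar\chi_m$.

Next, $\sum_{m\le\ell}\chi_m=\mathrm{clip}_{2^\ell}$ and $|y-\mathrm{clip}_T(y)|\le|y|^kT^{1-k}$. Hence
$$(\mathbb E|\hat\mu-\mu|^2)^{1/2}\le2^{\ell(1-k)}+n^{-1/2}\sum_{m=0}^\ell2^{m(1-k/2)} .$$
The claim follows from $2^\ell\asymp n^{1/k}$. $\blacksquare$

By (7), the unknown constant $\operatorname{Arg}\varphi$ cancels in Step 4:
$$\hat f_{\rm PH}-f=(\hat g-g)-\frac1n\sum_i(\hat g-g)(x_i)+(\hat\mu-\mu).$$
We have $|\hat g-g|\le2|\hat u-u|$ and $n^{-1/2}\log n\lesssim\psi_r$. Lemmas 2 and 3 therefore give
$$\mathbb E\|\hat f_{\rm PH}-f\|_r^2\lesssim\psi_r^2+n^{-(2-2/k)}. \tag{11}$$

### A.2 Adversarial deviation

**Lemma 4.** *For every realization of the noise and every strategy of the strong adversary,*
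$$\|\hat f^{\,a}_{\rm PH}-\hat f_{\rm PH}\|_r\lesssim\rho^{\theta_r}+|\hat\mu^a-\hat\mu| .$$

*Proof.* Define
$$\rho_Q=\frac{\#\{i\in\mathcal A:\ x_i\in Q\text{ or }\tilde x_i\in Q\}}{n|Q|}.$$
For $Q\in\mathcal D_j$, we have $\rho_Q\le\rho h_j^{-d}$. Moreover, $\sum_{Q\in\mathcal D_j}|Q|\rho_Q\le2\rho$.

Since $|e^{\mathrm iy}|=1$, we have $\|G_Q^a-G_Q\|+|b_Q^a-b_Q|\lesssim\rho_Q$ and $|G_Q^{-1}b_Q|\lesssim1$. We claim that $\|P_Q^a-P_Q\|_Q\lesssim\rho_Q$. If $G_Q^a\succeq I/(4\kappa)$, this follows from
$$(G_Q^a)^{-1}b_Q^a-G_Q^{-1}b_Q=(G_Q^a)^{-1}\big[(b_Q^a-b_Q)-(G_Q^a-G_Q)G_Q^{-1}b_Q\big].$$
Otherwise, Lemma 1 forces $\|G_Q^a-G_Q\|\ge1/(4\kappa)$, so $\rho_Q\gtrsim1$. The claim then follows from $P_Q^a=0$ and $\|P_Q\|_Q\lesssim1$.

Let $v_j=\sum_{Q\in\mathcal D_j}\big(T_Q(D_Q^a)-T_Q(D_Q)\big)\mathbf 1_Q$. The map $T_Q$ is nonexpansive and bounded by $Kh_j^\alpha$. Thus, on $Q$,
$$|v_j|\lesssim\min\{\rho_Q+\rho_{Q^+},\,h_j^\alpha\},$$
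with the parent term omitted for $j=0$. It follows that
$$\|v_j\|_1\lesssim\rho,\qquad\|v_j\|_\infty\lesssim\min\{\rho h_j^{-d},h_j^\alpha\}.$$
Since $r>1$, interpolation and (6) give
$$\|\hat u^a-\hat u\|_r\lesssim\rho^{1/r}\sum_j\min\{\rho h_j^{-d},h_j^\alpha\}^{1-1/r}\lesssim\rho^{\frac1r+(1-\frac1r)\frac\alpha{\alpha+d}}=\rho^{\theta_r}.$$
By the Lipschitz property, the same bound holds for $\|\hat g^a-\hat g\|_r$.

It remains to bound the change in the centering term. The function $\hat u^a-\hat u$ is a polynomial in $\mathcal P$ on each cube of $\mathcal D_J$. By (1) and equivalence of norms,
$$\Big|\frac1n\sum_i\big(\hat g^a(\tilde x_i)-\hat g(x_i)\big)\Big|\le2\rho+\frac2n\sum_i|\hat u^a-\hat u|(x_i)\lesssim\rho+\|\hat u^a-\hat u\|_1\lesssim\rho^{\theta_r}.\qquad\blacksquare$$

The strong adversary changes $\bar\chi_m$ by at most $2^{m+1}\rho$. By (6),
$$|\hat\mu^a-\hat\mu|\le2\sum_m\min\{2^m\rho,\,2^{m(1-k)}\}\lesssim\rho^{1-1/k}.$$
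Together with (11) and Lemma 4, this proves (3).

For the weak adversary, note that the $\chi_m$ are nondecreasing and sum to $\mathrm{clip}_{2^\ell}$. Therefore
$$|\hat\mu^a-\hat\mu|\le\frac1n\sum_{i\in\mathcal A}|\mathrm{clip}_{2^\ell}(\tilde y_i)-\mathrm{clip}_{2^\ell}(y_i)|\le M\rho+\frac1n\sum_{i\in\mathcal A}|\mathrm{clip}_{2^\ell}(y_i)| .$$
For fixed $\mathcal A$, the last term has mean at most $\rho$. Its variance is at most $2^{\ell(2-k)_+}/n\lesssim n^{-1}+n^{-(2-2/k)}$. Since $\rho\le\rho^{\theta_r}$, combining this with (11) and Lemma 4 proves (4). $\blacksquare$

## B Proof of Theorem 2

Fix $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$ and $\|\phi\|_\infty=1$, and let $\phi_Q$ be its rescaling to $Q$. For any $N$ distinct dyadic cubes of side $h$,
$$\Big\|\sum\phi_Q\Big\|_{\mathcal W^{s,p}}\lesssim h^{-s}(Nh^d)^{1/p}.$$
For integer $s$, this follows by differentiation. For $s=m+t$ with $0<t<1$, it follows from the interpolation inequality $\|v\|_{\mathcal W^{s,p}}\lesssim\|v\|_{\mathcal W^{m,p}}^{1-t}\|v\|_{\mathcal W^{m+1,p}}^t$ [20].

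Thus, for a small constant $c>0$, the class $\mathcal F$ contains every $ch^\alpha\phi_Q$ and every sum $ch^s\sum\phi_Q$. We prove the three terms of the bound separately. The first two arguments apply to both adversaries.

### B.1 The term $\psi_r^2$

Use no corruption, and take Gaussian noise with a small constant variance. We apply the following form of Fano's inequality [18, Theorem 2.5]. Suppose that $f_0,\dots,f_N$, with $N\ge2$, are pairwise $\Delta$-separated, and that their data laws satisfy $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac1{16}\log N$. Then the minimax squared error is $\gtrsim\Delta^2$. We take $f_0=0$.

First let $h\asymp n^{-1/(2s+d)}$ be dyadic. The Varshamov–Gilbert bound [18, Lemma 2.9] provides sums $ch^s\sum\phi_Q$, with $\log N\gtrsim h^{-d}$, any two of which differ on at least $h^{-d}/8$ cubes. Their $L_r$ distances are $\gtrsim ch^s$. Their divergences are $\lesssim c^2nh^{2s}\asymp c^2h^{-d}$. For small $c$, this gives the lower bound $n^{-2s/(2s+d)}$.

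Next let $h\asymp(\log n/n)^{1/(2\alpha+d)}$ be dyadic, and use all $N=h^{-d}$ single bumps $ch^\alpha\phi_Q$. Their distances are $\gtrsim ch^{\alpha+d/r}$. By (1), their divergences are $\lesssim c^2nh^{2\alpha+d}\asymp c^2\log N$. This gives the lower bound $(\log n/n)^{2(\alpha+d/r)/(2\alpha+d)}$.

### B.2 The term $\rho^{2\theta_r}$

Assume $q\ge1$. Choose a dyadic cube $Q$ whose side $h$ satisfies $\frac12\rho^{1/(\alpha+d)}<h\le\rho^{1/(\alpha+d)}$. Since $\rho\ge1/n$, condition (1) applies to $Q$ for large $n$.

Let the noise be uniform on $[-b,b]$, where $b=\min\{\sigma,M/2\}$. Take $f_1=0$ and $f_2=ch^\alpha\phi_Q$ with $c\le b$, and write $\xi_i=f_2(x_i)$.

The adversary includes each index $i$ in $\mathcal A$ with probability $\xi_i/(2b+\xi_i)$, independently of the other indices and of the noise. It replaces a selected response by an independent uniform draw from

- $[b,\,b+\xi_i]$, if $f=f_1$;
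- $[-b,\,-b+\xi_i]$, if $f=f_2$.

All these values lie in $[-M,M]$. Under either function, the resulting responses are independent and uniform on $[-b,b+\xi_i]$.

For small $c$,
$$\mathbb E|\mathcal A|\le\frac{c\kappa nh^{\alpha+d}}{2b}\le\frac q8 .$$
To respect the budget, the adversary does nothing when $|\mathcal A|>q$. This event has probability at most $1/8$, so the two data laws are within total variation distance $1/4$. The selected set is independent of the noise, so $R_r^{\rm w}$ dominates the expected loss under this attack. Le Cam's two-point bound [18, Theorem 2.2] now gives
$$R_r^{{\rm w}\star}\ge\tfrac18\big(1-\tfrac14\big)\|f_1-f_2\|_r^2\gtrsim h^{2(\alpha+d/r)}\asymp\rho^{2\theta_r}.$$

### B.3 The moment term

Let $\eta=(q+1)/(4n)\le\frac12$, and let $B_1,\dots,B_n$ be i.i.d. Bernoulli$(\eta)$. In the first model, $f_1=0$ and the noise is zero. In the second,
$$f_2\equiv c\eta^{1-1/k},\qquad\varepsilon_i=c\eta^{-1/k}(B_i-\eta).$$
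Here $\mathbb E\varepsilon_i=0$ and $\mathbb E|\varepsilon_i|^k\le2c^k$, so both models are admissible for small $c$.

In the second model, $y_i=c\eta^{-1/k}B_i$. By Markov's inequality, with probability at least $3/4$ there are at most $q$ nonzero responses. The strong adversary then sets all of them to zero.

Let $g_0$ be an estimator's output on all-zero responses. Its risks in the two models are at least $\|g_0\|_r^2$ and $\frac34\|g_0-f_2\|_r^2$. Hence
$$R_r^\star\gtrsim\|f_2\|_r^2\asymp\Big(\frac{q+1}n\Big)^{2-2/k}.$$
For $q=0$ the argument uses no corruption, so it also gives $R_r^{{\rm w}\star}\gtrsim n^{-(2-2/k)}$ for every $q$. This proves Theorem 2. $\blacksquare$

### B.4 Proof of Remark 2

Choose a dyadic interval $Q$ of length $h\asymp((q+1)/n)^{1/4}$ with $\kappa nh^4\le(q+1)/4$. Let $f_2=ch^{3/2}\phi_Q$ and $y_i=f_2(x_i)B_i/h^3$, where the $B_i$ are i.i.d. Bernoulli$(h^3)$. The noise variables are independent and centered, with variance at most $c^2$. The expected number of nonzero responses is at most $\kappa nh^4$. The argument of B.3 therefore gives $R_\infty^\star\gtrsim h^3\gtrsim\rho^{3/4}$. $\blacksquare$

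## C Proof of Theorem 3

**Part (i).** Let $\hat f_{\rm SS}$ be the spline fitted to clean data. Utreras's theorem [19, Theorem 1.1], in the form stated in [1, Lemma 1], provides $\lambda_0\in(0,1]$ such that, in our range of $\lambda$,
$$\mathbb E\|\hat f_{\rm SS}-f\|_2^2\lesssim\lambda\|f''\|_2^2+\frac{\sigma^2}{n\lambda^{1/4}} .$$

It remains to bound $v=\hat f^{\,a}_{\rm SS}-\hat f_{\rm SS}$. Define
$$\mathcal E=\frac1n\sum_iv(x_i)^2+\lambda\|v''\|_2^2,\qquad\Gamma=\frac1n\sum_{i\in\mathcal A}(2M+|\varepsilon_i|).$$
Choose $j$ with $h=h_j\asymp\lambda^{1/4}$. Since $h\gtrsim n^{-1/2}$, both (1) and Lemma 1 apply at this level. On each $Q\in\mathcal D_j$, approximate $v$ by a linear polynomial using (5), and apply Lemma 1 to that polynomial. This gives
$$\sup_Qv^2\lesssim\frac1{nh}\sum_{x_i\in Q}v(x_i)^2+h^3\int_Q(v'')^2 .$$
Summing over $Q$ yields $h\sum_Q\sup_Qv^2\lesssim\mathcal E$. Hence $\|v\|_2^2\lesssim\mathcal E$ and $\|v\|_\infty^2\lesssim\mathcal E/h$.

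Now subtract the first-order optimality conditions of the two splines, both taken in the direction $v$. We obtain
$$\mathcal E=\frac1n\sum_{i\in\mathcal A}(\tilde y_i-y_i)v(x_i)\le\Gamma\|v\|_\infty\lesssim\Gamma\sqrt{\mathcal E/h}.$$
Thus $\|v\|_2^2\lesssim\Gamma^2\lambda^{-1/4}$ for every choice of corrupted values in $[-M,M]$. For fixed $\mathcal A$, we have $\mathbb E\Gamma^2\lesssim\rho^2(M^2+\sigma^2)$, which proves (i).

**Part (ii).** Choose $j$ with $h=h_j\asymp n^{-1/5}$.

Suppose first that some $Q\in\mathcal D_j$ satisfies $\sum_{x_i\in Q}\|w_i\|_\infty\le\frac12$. Take $f=ch^{3/2}\phi_Q$ and zero noise. Then $\|\hat f\|_\infty\le\frac12\|f\|_\infty$, so the risk is $\gtrsim h^3\asymp n^{-3/5}$.

Otherwise, $\sum_i\|w_i\|_\infty\ge1/(2h)$, and the Cauchy–Schwarz inequality gives $\sum_i\|w_i\|_\infty^2\ge1/(4nh^2)$. Take $f=0$. Let the noise take each of the values $\pm\sigma\sqrt n$ with probability $1/(2n)$, and let it be zero otherwise. For each $i$, the event that only $\varepsilon_i$ is nonzero has probability at least $1/(en)$. These events are disjoint, so
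$$\mathbb E\|\hat f\|_\infty^2\ge\frac{\sigma^2}e\sum_i\|w_i\|_\infty^2\gtrsim\frac1{nh^2}\asymp n^{-3/5}.\qquad\blacksquare$$
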